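\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp Anti-Concentration of Maxima via Cyclic Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp bounds of Cattaneo, Masini
and Underwood on the probability that the maximum of $d$ identically
distributed, arbitrarily dependent random variables lies in a given interval.
The original proof relies on an existence theorem for copulas with a
prescribed diagonal. We show that both bounds are attained by a single
elementary construction: cut an interval into $d$ equal blocks and permute
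them cyclically. With one additional uniform variable, the construction also
proves their sharp upper bound for diagonally convex copulas, and supplies the
corresponding sharp lower bound.
\end{abstract}

\noindent\textbf{Keywords}: Anti-concentration; copulas; couplings; maxima;
union bound.

\smallskip
\noindent\textbf{MSC}: Primary 60E15; Secondary 62H05.

\section{Introduction}

Anti-concentration inequalities limit the mass that a random variable can
place on a short interval. For the maximum of a Gaussian vector they are a
standard tool in high-dimensional inference \citep{nazarov,cck}. Outside the
Gaussian setting, \citet{cmu} determined the extreme values of
\begin{align}
  \label{eq:target}
  \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
\end{align}
when $X_1, \ldots, X_d$ have a given common law. Their Theorem~1 gives the
largest and smallest values under arbitrary dependence. Their Theorem~2 gives
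the largest value when the copula has a convex diagonal.

The inequalities in these theorems follow quickly from the union bound and
convexity, so the substance lies in showing that they are attained. For this,
\citet{cmu} write down three piecewise linear functions and appeal to the
characterization of copula diagonals, in the form given by \citet{fsuf}, to
realize each as the distribution function of a maximum. Characterizations of
this kind also appear in \citet{rychlik}, \citet{ct} and \citet{jaworski}.
Recently, \citet{ansari} gave a short probabilistic proof which allows unequal
marginals.

Our purpose is to prove both theorems, at full strength, without any such
characterization. We define the extremal random variables directly, by
shifting one uniform variable cyclically within a subinterval of $(0,1]$, and
read off the law of their maximum.

The ingredients are classical. Cyclic shifts of a uniform variable are the
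rotation sampling of \citet{fh}. Vectors attaining the union bound for the
upper tail of the maximum are the maximally dependent variables of \citet{lr};
see also \citet{lsw}. In copula terminology, our coupling is a shuffle, and
confining it to a subinterval is an ordinal sum
\citep[Section~3.2]{nelsen}. The reduction to uniform marginals and the use of
the union bound and convexity follow \citet{cmu}. Our contribution is the
observation that a suitable choice of subinterval settles each of the extremal
problems.

Sections~\ref{sec:arbitrary} and~\ref{sec:convex} state the results for
arbitrary and for diagonally convex copulas. Section~\ref{sec:proofs} contains
the proofs, which use no result from the literature, and
Section~\ref{sec:conclusion} concludes.

\subsection{Notation}

For $d \in \N = \{1, 2, \ldots\}$, let $[d] = \{1, \ldots, d\}$. The symbols
$\land$ and $\lor$ denote minimum and maximum. A \emph{uniform vector} is a
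random vector $(U_1, \ldots, U_d)$ whose entries are each uniform on $(0,1]$,
with any dependence among them. We write $M = \max_{i \in [d]} U_i$.

\subsection{Preliminary results}

A \emph{copula} $C$ is the joint cumulative distribution function (CDF) of a
uniform vector. Its \emph{diagonal} is
$\Delta(u) = C(u, \ldots, u) = \P(M \leq u)$.

Let $F$ be any CDF on $\R$, and put $F^{-1}(u) = \inf\{y : F(y) \geq u\}$ for
$u \in (0,1)$. Then $F^{-1}(u) \leq y$ exactly when $u \leq F(y)$. Hence every
copula $C$ defines a law on $\R^d$ by
\begin{align}
  \label{eq:law}
  \P(X_1 \leq x_1, \ldots, X_d \leq x_d)
  = C\bigl(F(x_1), \ldots, F(x_d)\bigr),
\end{align}
namely the joint law of $X_i = F^{-1}(U_i)$. Under this law, with $a = F(x)$
and $b = F(x + \varepsilon)$,
\begin{align}
  \label{eq:reduction}
  \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
  = \Delta(b) - \Delta(a) = \P(a < M \leq b).
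\end{align}
It therefore suffices to study uniform vectors, whether or not $F$ is
continuous.

\section{Sharp bounds for arbitrary copulas}
\label{sec:arbitrary}

We begin with no restriction on the dependence.

\begin{definition}
  For $d \in \N$ and a CDF $F$, let $\cP_d(F)$ be the set of laws
  \eqref{eq:law} as $C$ ranges over all $d$-dimensional copulas.
\end{definition}

\begin{theorem}[\citealp{cmu}, Theorem~1]
  \label{thm:arbitrary}
  Take $d \in \N$, a CDF $F$, $x \in \R$ and $\varepsilon \geq 0$.
  With $a = F(x)$ and $b = F(x + \varepsilon)$,
  \begin{align}
    \label{eq:upper}
    \max_{\P \in \cP_d(F)}
    \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
    &= \{d(b-a)\} \land b, \\
    \label{eq:lower}
    \min_{\P \in \cP_d(F)}
    \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
    &= 0 \lor \{1 - a - d(1-b)\}.
  \end{align}
\end{theorem}

\subsection{Overview of the proof}

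Start with all $d$ coordinates equal to one uniform variable $U$, and cut an
interval $(r,t]$ into $d$ equal blocks. Whenever $U$ falls in this interval,
shift the coordinates cyclically so that one lands in each block. The
marginals do not change, but all the mass that the maximum had in $(r,t]$
moves to the top block. Doing this on $(0,b]$ pushes as much mass as possible
into the window $(a,b]$. Doing it on $(a,1]$ pushes as much as possible out.

\begin{example}[Three variables]
  Let $d = 3$ and $(a,b] = (0.5, 0.6]$. Shifting within $(0, 0.6]$ gives $M$
  density $3$ on $(0.4, 0.6]$, so the window has probability $0.3$. Shifting
  within $(0.5, 1]$ confines $M$ to $(0, 0.5] \cup (5/6, 1]$, so the window
  has probability $0$. These are the values in \eqref{eq:upper} and
  \eqref{eq:lower}.
\end{example}

\subsection{Comparison with earlier arguments}

For each bound, the proof of \citet{cmu} proposes a diagonal, checks that it
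is admissible, invokes the existence theorem, and evaluates the increment by
cases. The shortest proof of the existence theorem known to us is that of
\citet{ansari}, specialized to uniform marginals; compare \citet{jaworski}.
Given an admissible $\Delta$ and $d \geq 2$, one shows that
$H(u) = \{du - \Delta(u)\}/(d-1)$ is a CDF with $H^{-1} \leq \Delta^{-1}$. One
then places $\Delta^{-1}(U)$ in a random coordinate and $H^{-1}(U)$ in the
others, and verifies the marginals.

That argument shortens one of the four steps and leaves the other three in
place. Lemma~\ref{lem:shift} below replaces all four, for both bounds. It
needs no candidate diagonal, auxiliary distribution or comparison of
quantiles, and the marginals are correct because translations preserve length.

\section{Sharp bounds for diagonally convex copulas}
\label{sec:convex}

The same construction handles the smaller class introduced by \citet{cmu}.

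\begin{definition}
  Let $\cP_d^{\mathrm{c}}(F)$ be the set of laws \eqref{eq:law} as $C$ ranges
  over the $d$-dimensional copulas whose diagonal is convex on $[0,1]$.
\end{definition}

\begin{theorem}
  \label{thm:convex}
  In the setting of Theorem~\ref{thm:arbitrary},
  \begin{align}
    \label{eq:convex_upper}
    \max_{\P \in \cP_d^{\mathrm{c}}(F)}
    \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
    &= (b-a) \Bigl\{ \frac{1}{1-a} \land d \Bigr\}, \\
    \label{eq:convex_lower}
    \min_{\P \in \cP_d^{\mathrm{c}}(F)}
    \P\Bigl(x < \max_{i \in [d]} X_i \leq x + \varepsilon\Bigr)
    &= (b-a) \, \frac{0 \lor \{1 - d(1-b)\}}{b},
  \end{align}
  where both right-hand sides are read as zero if $a = b$.
\end{theorem}

Equation~\eqref{eq:convex_upper} is Theorem~2 of \citet{cmu}.
Equation~\eqref{eq:convex_lower} is not stated there; it comes from applying
the same argument at the other end of the window.

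\section{Proofs}
\label{sec:proofs}

\subsection{Theorem~\ref{thm:arbitrary}}

We first record the effect of the cyclic shift.

\begin{lemma}
  \label{lem:shift}
  For $0 \leq r \leq t \leq 1$, there is a uniform vector with
  $\P(M \leq r) = r$ and
  \begin{align*}
    \P(s < M \leq t) = \{d(t-s)\} \land (t-r)
    \qquad \text{for all } s \in [r,t].
  \end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
  Put $h = (t-r)/d$ and cut $(r,t]$ into the blocks
  $B_k = (r + (k-1)h, r + kh]$, $k \in [d]$. Let $T : (0,1] \to (0,1]$
  translate each block onto the next, and the last onto the first, while
  fixing all other points. Take $U$ uniform on $(0,1]$ and set $U_i = T^i(U)$,
  the $i$th iterate. Each $U_i$ is uniform, since $T$ preserves Lebesgue
  measure.

  If $U \notin (r,t]$, then $M = U$. If $U \in B_k$, then one $U_i$ lies in
  each block, so $M = U + (d-k)h \in B_d$. Thus $M \leq r$ exactly when
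  $U \leq r$. Moreover, each of the $d$ events $\{U \in B_k\}$ contributes to
  $\P(s < M \leq t)$ the length of $B_d \cap (s,t]$, which is
  $(t-s) \land h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
  For any uniform vector, $M$ is at least $U_1$ and equals one of the $U_i$.
  Hence
  \begin{align}
    \label{eq:union}
    \P(M \leq t) \leq t
    \quad \text{and} \quad
    \P(s < M \leq t) \leq d(t-s)
    \qquad \text{for } 0 \leq s \leq t \leq 1.
  \end{align}
  This gives $\P(a < M \leq b) \leq \{d(b-a)\} \land b$, and
  Lemma~\ref{lem:shift} with $(r,s,t) = (0,a,b)$ attains equality.
  It also gives
  \begin{align*}
    \P(a < M \leq b) = 1 - \P(M \leq a) - \P(b < M \leq 1)
    \geq 0 \lor \{1 - a - d(1-b)\}.
  \end{align*}
  Lemma~\ref{lem:shift} with $(r,s,t) = (a,b,1)$ makes the middle expression
  $1 - a - [\{d(1-b)\} \land (1-a)]$, which equals the right-hand side.
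  The theorem follows from \eqref{eq:reduction}.
\end{proof}

\subsection{Theorem~\ref{thm:convex}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
  By \eqref{eq:reduction} we may assume $a < b$. Put
  $\ell(s) = 0 \lor \{1 - d(1-s)\}$. Every diagonal satisfies $\Delta(0) = 0$,
  $\Delta(1) = 1$ and, by \eqref{eq:union} with $t = 1$, $\Delta \geq \ell$.
  If $\Delta$ is convex, comparing its chords over $[0,b]$, $[a,b]$ and
  $[a,1]$ gives
  \begin{align}
    \label{eq:chords}
    \frac{\ell(b)}{b}
    \leq \frac{\Delta(b)}{b}
    \leq \frac{\Delta(b) - \Delta(a)}{b-a}
    \leq \frac{1 - \Delta(a)}{1-a}
    \leq \frac{1 - \ell(a)}{1-a}
    = \frac{1}{1-a} \land d.
  \end{align}
  After multiplication by $b - a$, these are the two claimed bounds.

  To attain them, fix $s \in [0,1]$ and take the vector of
  Lemma~\ref{lem:shift} with $(r,t) = (0,1)$, for which
  $\P(M \leq s) = \ell(s)$. We redraw its entries on either side of $s$, a
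  device also used by \citet[proof of Proposition~4]{lsw}. With $V$ uniform on
  $(0,1]$ and independent of this vector, set
  \begin{align*}
    U_i' =
    \begin{cases}
      sV & \text{if } U_i \leq s, \\
      s + (1-s)V & \text{if } U_i > s.
    \end{cases}
  \end{align*}
  Each $U_i'$ is uniform because $\P(U_i \leq s) = s$. Their maximum is $sV$
  if $M \leq s$, and $s + (1-s)V$ otherwise. Its CDF is therefore the
  polygonal line through $(0,0)$, $(s, \ell(s))$ and $(1,1)$, which is convex
  because $\ell(s) \leq s$. For this diagonal, $s = a$ gives equality in the
  last two inequalities of \eqref{eq:chords}, and $s = b$ gives equality in
  the first two.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Both main theorems of \citet{cmu} follow from one cyclic shift, applied to the
intervals $(0,b]$, $(a,1]$ and $(0,1]$.

Their extremal laws have a further property, not required by the theorems: for
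fixed $x$, one law serves for every $\varepsilon$. The present construction
retains this. Our laws attaining \eqref{eq:lower} and \eqref{eq:convex_upper}
already do not depend on $b$. For \eqref{eq:upper}, the case $d = 1$ is
trivial, and for $d \geq 2$ one may shift within $(0,t]$, where
$t = 1 \land \frac{da}{d-1}$. The top block is then
$(a \land \frac{d-1}{d}, t]$. If $b \leq t$, the window lies in this block and
has probability $d(b-a)$. If $b > t$, the block starts at $a$ and the window
has probability $b$. In either case the upper bound is attained.

\end{document}
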